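# Channel-Aware Random Access with Estimation Errors and Channel Memory: Sharp Worst-Case Gaps Between Stable and Backlogged Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study channel-aware random access (CARA), in which each of $N$ nodes chooses its transmission probability from a noisy estimate of its current channel state. Arrivals are Bernoulli, the channels are independent and stationary, and decoding is any function of the transmitters' channel states for which interference never helps. We determine the order of the largest factor by which the stability region can exceed the throughput region of backlogged nodes. For arrival rates that are at least inverse polynomial in $N$, it is $\Theta(\sqrt{N\log N})$, and this order is attained at every fixed positive level of estimation error. It falls to $\Theta(\log N)$ if the fading is memoryless, or if the estimates are exact and the fading is Markov with polynomial coherence time. For unrestricted rates, under a nondegeneracy condition, it is $\Theta(N^{2/3})$ in general and $\Theta(\sqrt N)$ for memoryless fading. We also construct a system in which the stable sum throughput of CARA is $\Omega(\sqrt N)$ times that of every centralized scheduler that uses only the current estimates.

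**Index Terms:** Channel-aware random access, channel estimation errors, channel memory, stability region, multipacket reception.

## I. Introduction

Fading gives a wireless network a choice among users whose channels differ in quality. Channel-aware random access (CARA) exploits this choice without a controller: each node adapts its ALOHA transmission probability to its local channel state information (CSI). In practice the CSI is noisy, the fading persists for many slots, and the queues are often empty. A useful theory has to allow for all three effects.

Analyses of CARA for many nodes usually assume backlogged or statistically identical nodes, both with perfect CSI [2], [3] and with imperfect CSI [4]. The backlogged throughput is explicit and depends only on the single-slot channel statistics. The stability region of bursty nodes depends on the joint law of interacting queues [5].

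Much of what is known suggests that the two regions agree. They do so for two-node ALOHA on the collision channel [6], [7] and with multipacket reception (MPR) [8]. They also agree for any number of nodes on the collision channel under a special correlated arrival law [9]. Luo and Ephremides [10] reduced the equality in more general settings to a conjectured monotonicity property. Mean-field analyses cover many nodes with small transmission probabilities [11], [12].

For CARA, Fanous and Ephremides [13] treated two bursty nodes with Gilbert–Elliott channels. Jeon and Ephremides [1] added estimation errors in a model that admits any stationary fading. Their two-node region is again the backlogged one, and they showed that MPR can carry it outside the region of a scheduler that serves one node per slot. They left the case of more nodes open.

In this work we ask how far the backlogged region can be from the stability region when the number of nodes is arbitrary. The answer depends on whether estimation errors and channel memory occur together. Suppose a node enters a rare, strong and long-lasting channel state. It empties its queue in a few slots and is then almost silent, just when it would interfere most. A backlogged node cannot imitate this, since one noisy estimate does not identify a rare state. The queue thus acts as a channel estimator. Gains from deliberately learning a correlated channel through acknowledgments are known in centralized scheduling [14]. Here the gain arises with fixed transmission probabilities.

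Our first contribution is the exact order of the worst-case ratio between the two regions, over all systems in the model of Section II. In the table, $a\ge1$ is fixed.

| Class of systems | Nonzero rates at least $N^{-a}$ | All rates, nondegenerate systems |
|---|---|---|
| Estimation errors and memory | $\Theta(\sqrt{N\log N})$ | $\Theta(N^{2/3})$ |
| Estimation errors, memoryless fading | $\Theta(\log N)$ | $\Theta(\sqrt N)$ |
| Exact CSI, Markov fading with polynomial coherence time | $\Theta(\log N)$ | not determined here |

Second, we show that a polynomial ratio already occurs with two-state Markov fading and one receiver that applies a signal-to-interference-plus-noise ratio (SINR) threshold. Third, we compare CARA with centralized schedulers that see all current estimates and may activate any set of nodes. CARA cannot outperform them unless errors and memory are both present, in which case it can do so by a factor of order $\sqrt N$. All our examples use strong MPR.

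Section II gives the model, Section III states the main results, and Section IV proves them. Section V treats centralized schedulers, and Section VI concludes.

## II. System Model

There are $N\ge2$ nodes, and time is slotted. The queues start empty and evolve as
$$Q_i(n+1)=Q_i(n)-D_i(n)+A_i(n),$$
where the arrivals $A_i(n)$ are i.i.d. Bernoulli with mean $\lambda_i$ and $D_i(n)$ indicates a successful transmission.

The channel state of node $i$ is a pair $C_i(n)=(H_i(n),U_i(n))$ with values in a finite set. The fading process $H_i$ is stationary with a positive marginal $\pi_i$. The sequence $U_i$ is i.i.d. and represents fast fading and decoding noise. In each slot the node observes an estimate drawn afresh from a kernel $W_i(\cdot\mid H_i(n))$. All the processes $A_i,H_i,U_i$ and all estimation noises are independent, and $(H_1,\dots,H_N)$ is ergodic.

The fading has *coherence time at most $\tau$* if each $H_i$ is a Markov chain whose transition probabilities satisfy
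$$P_i(h,h')\ge\pi_i(h')/\tau\quad\text{for all }h,h'.\tag{1}$$
The case $\tau=1$ is memoryless fading. An *$(\eta,\tau)$-chain* is a chain on the good and bad states $\{G,B\}$ with $\pi(G)=\eta$, which in each slot is resampled from $\pi$ with probability $1/\tau$ and otherwise keeps its state. It satisfies (1). A two-state estimator is *$\epsilon$-noisy* if both of its error probabilities lie in $[\epsilon,1-\epsilon]$, where $0<\epsilon\le1/2$.

Under a policy $\boldsymbol p$, a nonempty node $i$ with current estimate $x$ transmits with probability $p_i(x)$, using an independent coin. Transmission on a bad estimate is allowed, as proposed in [1].

Let $Z_i(n)=C_i(n)$ if node $i$ transmits, and $Z_i(n)=0$ otherwise. The receiver is described by
$$D_i(n)=\phi_i(\boldsymbol Z(n))\in\{0,1\},$$
with $\phi_i(\boldsymbol z)=0$ when $z_i=0$. We assume only that it is *monotone*: replacing $z_j$ by $0$, for $j\ne i$, never decreases $\phi_i$.

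This covers the collision channel and SINR thresholds. It also covers any table of reception probabilities that do not increase when transmitters are added, provided decoding errors are conditionally independent across nodes. Additional randomness shared by all nodes is not covered. We call the channels *on-off* if each $H_i$ takes values in $\{G,B\}$ and a node in state $B$ is never decoded, as in [1], [13].

The system is *stable* if each $Q_i(n)$ has a proper limiting distribution. The stability region $\mathfrak S$ is the set of rate vectors for which some policy is stable.

The queue recursion is monotone in $\boldsymbol Q(n)$, because longer queues cause no less interference and at most one packet leaves a queue per slot. By Loynes' construction [15], $\boldsymbol Q(n)$ therefore increases in distribution to a minimal stationary solution, and stability means that this solution is finite. We also use Loynes' theorem: a queue with jointly stationary and ergodic arrivals and service opportunities is stable if its arrival rate is below its service rate.

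Let $r_i(\boldsymbol p)=E[\phi_i(\boldsymbol Z)]$ be the throughput of node $i$ when all nodes are backlogged, so that the $Z_j$ are independent. The *backlogged region* is
$$\mathfrak B=\{\boldsymbol\lambda\ge0:\ \boldsymbol\lambda\le\boldsymbol r(\boldsymbol p)\text{ for some }\boldsymbol p\}.$$
It does not depend on the channel memory. The system in which empty nodes send dummy packets dominates the original one [7], so the interior of $\mathfrak B$ lies in $\mathfrak S$. We measure the reverse inclusion by the *gap*
$$\gamma(\boldsymbol\lambda)=\inf\{\gamma>0:\ \boldsymbol\lambda/\gamma\in\mathfrak B\}.$$
Dividing a stabilizing policy by $N$, and counting only slots with one transmitter, gives
$$\gamma(\boldsymbol\lambda)\le eN\quad\text{for }\boldsymbol\lambda\in\mathfrak S.\tag{2}$$

## III. CARA with Imperfect CSI and Channel Memory

The theorems of this section are proved in Section IV. Throughout, $c_0$ and $c_1$ are positive absolute constants. For $0<\delta\le1$, let
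$$L=\log_2(N/\delta),$$
and let $\boldsymbol\lambda^\delta$ be $\boldsymbol\lambda$ with all entries below $\delta$ set to zero.

**Theorem 1.** *Let $\boldsymbol\lambda\in\mathfrak S$.*

*(a) For arbitrary stationary fading and arbitrary estimators, $\gamma(\boldsymbol\lambda^\delta)\le c_0\sqrt{NL}$.*

*(b) If the coherence time is at most $\tau$, then $\gamma(\boldsymbol\lambda^\delta)\le c_0\tau L$.*

*(c) If the coherence time is at most $\tau$, and either every estimate equals $H_i(n)$ or the channels are on-off, then $\gamma(\boldsymbol\lambda^\delta)\le c_0\log_2(N\tau/\delta)$.*

Call a system *nondegenerate* if, for each node and each value of its estimate, the conditional probability that a lone transmission is decoded is either zero or at least $2^{-N^{1/3}}$. For such systems no restriction on the rates is needed.

**Theorem 2.** *In a nondegenerate system, every $\boldsymbol\lambda\in\mathfrak S$ satisfies $\gamma(\boldsymbol\lambda)\le c_0N^{2/3}$. If the fading is also memoryless, then $\gamma(\boldsymbol\lambda)\le c_0\sqrt N$.*

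These orders are attained by the *persistent* policy, under which every nonempty node always transmits.

**Theorem 3.** *Let $N$ be sufficiently large and $\delta\le1/N$. In each of the following cases there is a nondegenerate $N$-node system and a vector $\boldsymbol\lambda=\boldsymbol\lambda^\delta$, stable under the persistent policy, with the stated properties.*

*(a) The fading has at most two states and coherence time $N^{O(1)}$, and for all $\epsilon$-noisy estimators*
$$\gamma(\boldsymbol\lambda)\ge c_1\epsilon\min\{\sqrt{NL},\,N^{2/3}\}.$$

*(b) Every $H_i$ is constant, and $\gamma(\boldsymbol\lambda)\ge c_1\min\{L,\sqrt N\}$.*

Theorems 1–3 give the table in Section I. The next result shows that the effect also occurs for a standard receiver, with an SINR threshold of order $N^{-2}$.

**Theorem 4.** *For every integer $f\ge2$ there is a system with $1+f^2\lceil\log_2f\rceil$ nodes, one SINR threshold receiver, and fading with at most two states and coherence time at most $2f$, with the following property. Some vector $\boldsymbol\lambda$ with all entries at least $1/(4f)$ is stable under the persistent policy, and $\gamma(\boldsymbol\lambda)\ge\epsilon f/12$ for all $\epsilon$-noisy estimators.*

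For fixed $\epsilon$ this is a gap of order $\min\{\tau,\sqrt{N/\log N}\}$. Hence, for inverse polynomial rates, the smaller of the bounds in Theorem 1(a) and (b) is within a factor $O(\log N)$ of the worst case for every $\tau$. On the same channels, exact CSI reduces the gap to $O(\log N)$ by Theorem 1(c).

The bad state in Theorem 4 has the small success probability $1/(2f)$. Theorem 1(c) shows that rounding this probability to zero, as the on-off model does, removes the polynomial gap.

## IV. Analysis Using Stochastic Dominance

The dominant systems of [7] bound queues from above. For the outer bounds we instead bound the queues from below by *independent* queues, on an event of high probability. We use these to build a backlogged policy in stages.

Fix a policy $\boldsymbol p$ that is stable for $\boldsymbol\lambda$. Since $Q_j(n)\le n$ and $Q_j(n)$ is tight, $E[Q_j(n)]/n\to0$. Therefore
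$$\frac1n\sum_{t<n}\Pr[D_j(t)=1]\to\lambda_j.\tag{3}$$

Let $Y_j(n)$ be the value that $Z_j(n)$ would take if node $j$ were nonempty, and put $\mu_j(c)=\Pr[Y_j(n)=c]$ for each channel state $c=(h,u)$. A *thinning* is a function $v_j(c)\in[0,1]$ that is constant or, when the estimates are exact, depends only on $h$. In either case some policy makes a backlogged node send $c$ with probability $v_j(c)\mu_j(c)$. We write $(v_j\mu_j)(R)=\sum_{c\in R}v_j(c)\mu_j(c)$.

Let $\tau'=\tau$ in case (c) of Theorem 1, and $\tau'=1$ otherwise. Set
$$w=2\lceil40\tau'/\delta\rceil,\qquad K=\lceil20+4\log_2(N\tau'/\delta)\rceil,$$
$$\Gamma=\begin{cases}16\max\{K,\sqrt{NK}\}&\text{in case (a)},\\16\tau K&\text{in case (b)},\\32K&\text{in case (c)}.\end{cases}$$

### A. Two Lemmas

The first lemma is a version of the zero-one principle for negatively associated variables [16].

**Lemma 1.** *Let $\psi$ be a $\{0,1\}$-valued function that never decreases when a coordinate is replaced by $0$. Let $\boldsymbol X$ and $\boldsymbol X'$ each have independent coordinates, with $\Pr[X_i=c]\ge K\Pr[X_i'=c]$ for all $i$ and all $c\ne0$. Then $E[\psi(\boldsymbol X)]\le E[\psi(\boldsymbol X')]^K$.*

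*Proof.* Randomly replacing coordinates of $\boldsymbol X$ by $0$ can only increase the left side, so we may assume equality in the hypothesis. Form an array with $K$ columns. In row $i$, put $X_i$ in a uniformly chosen column and zeros elsewhere. Each column $\boldsymbol X^r$ has the law of $\boldsymbol X'$, and $\psi(\boldsymbol X)\le\prod_r\psi(\boldsymbol X^r)$.

Condition on all rows except row $i$. Then $\psi(\boldsymbol X^r)=g_r(X_i^r)$ for binary functions with $g_r(c)\le g_r(0)$. If some $g_r(0)=0$, the product vanishes. Otherwise put $d_r=\Pr[g_r(X_i')=0]$. At most one entry of the row is nonzero, so the product has expectation
$$1-\sum_rd_r\le\prod_r(1-d_r).$$
Thus replacing the row by $K$ independent copies of $X'_i$ does not decrease the expectation. Doing so for every row makes the columns independent. ∎

Now consider one node with rate $\lambda\ge\delta$, and omit its index. Let $R$ be a set of states in which its lone transmission is decoded. Define an isolated queue that is empty at time $n-w$, receives the node's arrivals, and is served in the slots $t$ with $Y(t)\in R$.

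Let $F^R(n)$ be the event that this queue is nonempty at time $n$. For $c=(h,u)$ put $b^R(c)=b^R(h)=\Pr[F^R(n)\mid H(n)=h]$. Given $H(n)$, the variable $Y(n)$ is independent of the past, so
$$\Pr[F^R(n),\,Y(n)=c]=b^R(c)\mu(c).\tag{4}$$

**Lemma 2.** *To each such $R$ with $s=\mu(R)\ge\lambda/2$ one can assign a thinning $v^R$ and an exceptional set of states $E^R$ such that:*

1. *$(v^R\mu)(R)\ge2\lambda/\Gamma$ and $v^R\le32/\Gamma$;*
2. *$Kv^R(c)\le b^R(c)$ for $c\notin E^R$;*
3. *$(v^R\mu)(E^R)\le1/(4N)$;*
4. *$v^{R'}\ge v^R$ whenever $R'\subseteq R$ are two such sets.*

*Proof.* Except for exact estimates in case (c), take the constant $v^R=2\lambda/(\Gamma s)\le4/\Gamma$. It satisfies properties 1 and 4. Except in case (a), take $E^R=\emptyset$.

For $f\ge2$, let $d=\lceil1/(fs)\rceil\le w$. Let $O$ be the event that one of the slots $n-d+1,\dots,n-1$ is a service slot. Then $\Pr[O]\le(d-1)s\le1/f$.

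If $O$ fails and a packet arrives in one of the slots $n-d,\dots,n-1$, then $F^R(n)$ occurs. Such an arrival has probability at least $1-e^{-\lambda/(fs)}\ge\lambda/(2fs)$, since $\lambda/(fs)\le1$. Arrivals are independent of the channel, so
$$b^R(h)\ge\frac{\lambda}{2fs}\Pr[O^c\mid H(n)=h].\tag{5}$$

*Case (a).* Take $f=2\max\{1,\sqrt{N/K}\}$, so that $\Gamma=8fK$. Let $E^R$ consist of the states $(h,u)$ with $\Pr[O\mid H(n)=h]>1/2$. Outside $E^R$, (5) gives $b^R\ge\lambda/(4fs)=Kv^R$. By Markov's inequality $\mu(E^R)\le2/f$. Hence
$$(v^R\mu)(E^R)\le\frac4\Gamma\cdot\frac2f=\frac1{f^2K}\le\frac1{4N}.$$

*Case (b).* Take $f=2$. By (1), $\Pr[O^c\mid H(n)=h]\ge\Pr[O^c]/\tau\ge1/(2\tau)$. Thus $b^R\ge\lambda/(8\tau s)=Kv^R$.

*Case (c).* We first show that
$$\Pr[F^R(n),\,Y(n)\in R]\ge\lambda/16.\tag{6}$$
Put $m=w/2$. The number of departures from the isolated queue during its $w$ slots is at least the smaller of two counts: the arrivals in the first $m$ slots, and the service slots among the last $m$.

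By (1), the chain can be realized by resampling from $\pi$ with probability $1/\tau$ at each step. Service indicators $t$ slots apart therefore have covariance at most $s(1-1/\tau)^t$, and the second count has variance at most $2\tau ms$.

By Chebyshev's inequality, the probability that either count is below half its mean is at most $4/(m\lambda)+16\tau/(m\lambda)\le1/2$. So the expected number of departures is at least $m\lambda/8$. By stationarity, the departure probability of an initially empty queue is nondecreasing in time. Dividing by $2m$ gives (6).

If the estimates are exact, take $v^R=b^R/K$. Property 1 follows from (4) and (6), and property 2 is immediate. Property 4 holds because removing service slots lengthens the queue.

If the channel is on-off, all states in $R$ have $h=G$, so (6) gives $b^R(G)\ge\lambda/(16s)=Kv^R$. For the bad state take $f=4$. If $\pi(B)\ge1/2$, then $\Pr[O\mid H(n)=B]\le2\Pr[O]\le1/2$. Otherwise, given the whole path of $H$, each slot is a service slot with probability at most $s/\pi(G)\le2s$, and the same bound of $1/2$ follows. Then (5) gives $b^R(B)\ge\lambda/(16s)$. ∎

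### B. Proof of Theorem 1

Let $J=\{j:\lambda_j\ge\delta\}$. For a vector $\boldsymbol v$ of thinnings, let $\boldsymbol Z^{\boldsymbol v}$ be the signals of the corresponding backlogged system. Define the *reliable states* of node $j$ by
$$R_j(\boldsymbol v)=\{c:\ E[\phi_j(c,\boldsymbol Z^{\boldsymbol v}_{-j})]\ge1/4\},$$
where the subscript $-j$ denotes the other nodes. These sets shrink as $\boldsymbol v$ increases.

Start with $\boldsymbol v^0=0$, and at stage $k$ write $R_j^k=R_j(\boldsymbol v^k)$. If some $j\in J$ satisfies
$$(v_j^k\mu_j)(R_j^k)<\lambda_j/\Gamma,\tag{7}$$
choose one such $j$ and replace its thinning by the one that Lemma 2 assigns to $R_j^k$. This defines $\boldsymbol v^{k+1}$. If no node of $J$ satisfies (7), stop.

On stopping, every $j\in J$ has backlogged throughput at least $\lambda_j/(4\Gamma)$. We must show that the number of updates is bounded and that Lemma 2 always applies.

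*Step 1: counting updates.* By property 4 and induction, $\boldsymbol v^k$ increases with $k$. Suppose node $j$ is updated at stage $l$ and next at stage $k$. Property 1 and (7) give $\mu_j(R_j^l\setminus R_j^k)\ge\lambda_j/32$. Each node is thus updated at most $1+32/\delta$ times, and every stage that is reached satisfies
$$k\le M:=33N/\delta.$$

*Step 2: independent signals.* Fix a stage $k$ that is reached. If node $i$ was last updated at stage $l<k$, put
$$X_i^k(n)=\begin{cases}Y_i(n)&\text{if }F_i^{R_i^l}(n)\text{ occurs},\\0&\text{otherwise},\end{cases}$$
and let $E_i$ be its exceptional set from that update. If it has not been updated, put $X_i^k(n)=0$ and $E_i=\emptyset$. The variable $X_i^k(n)$ depends only on the arrivals, channel, estimates and coins of node $i$. These variables are therefore independent across nodes.

Obtain $\boldsymbol X'$ from $\boldsymbol Z^{\boldsymbol v^k}$ by silencing each node $i$ whose signal lies in $E_i$. By property 3, the two vectors differ with probability at most $1/4$. Hence $E[\phi_j(c,\boldsymbol X'_{-j})]\le1/2$ for $c\notin R_j^k$. By (4) and property 2, Lemma 1 applies and gives, for every node $j$,
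$$E[\phi_j(c,\boldsymbol X^k_{-j}(n))]\le2^{-K}\quad\text{for }c\notin R_j^k.\tag{8}$$

Let $\Lambda^k(n)$ be the event that some $j\in J$ has $Y_j(n)\notin R_j^k$ and $\phi_j(Y_j(n),\boldsymbol X^k_{-j}(n))=1$. By independence and (8), $\Pr[\Lambda^k(n)]\le N2^{-K}$.

*Step 3: comparison with the real system.* For $n\ge kw$, let $\Omega^k(n)$ be the event that $\Lambda^l(t)$ fails for all $l\le k$ and all $n-kw\le t\le n$. We claim that on $\Omega^k(n)$:

(i) $Z_i(n)=X_i^k(n)$ whenever $X_i^k(n)\ne0$;

(ii) if $j\in J$ and $D_j(n)=1$, then $Y_j(n)\in R_j^k$.

Statement (i) implies (ii). Indeed, by monotonicity a decoded node $j$ has $\phi_j(Y_j(n),\boldsymbol X^k_{-j}(n))=1$, and $\Lambda^k(n)$ fails.

We prove (i) by induction on $k$. It is vacuous for $k=0$. Suppose node $i$ was last updated at stage $l<k$. For $n-w\le t<n$ we have $\Omega^k(n)\subseteq\Omega^l(t)$. By (ii) at stage $l$, node $i$ is decoded during these slots only when $Y_i(t)\in R_i^l$. Its real queue therefore dominates the isolated queue throughout the window. If $X_i^k(n)\ne0$, then $Q_i(n)>0$, and so $Z_i(n)=Y_i(n)$. This proves the claim.

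*Step 4: Lemma 2 always applies.* Since $w\le82\tau'/\delta$, a union bound gives
$$\Pr[\Omega^k(n)^c]\le(M+1)(Mw+1)N2^{-K}\le2^{19}N^3\tau'\delta^{-3}2^{-K}\le\delta/2.\tag{9}$$
By (ii), (3) and (9), each $j\in J$ satisfies $\lambda_j\le\mu_j(R_j^k)+\delta/2$. Thus $\mu_j(R_j^k)\ge\lambda_j/2$, as Lemma 2 requires.

The procedure therefore stops, and $\gamma(\boldsymbol\lambda^\delta)\le4\Gamma$. Since $K\le25\log_2(N\tau'/\delta)$, this proves (b) and (c). It proves (a) when $L\le N$, and (2) covers $L>N$. ∎

### C. Proof of Theorem 2

In the general case use (a) and put $y=N^{1/3}$. In the memoryless case use (b) with $\tau=1$ and put $y=\sqrt N$. Let $\beta=2^{-N^{1/3}}$, and run the preceding procedure with
$$\delta=\beta2^{-y}/(6N).$$
Then $y\le K=O(y)$, so $16N/y\le\Gamma=O(N/y)$. Let $k$ be the final stage. Every thinning is at most $4/\Gamma$. In the backlogged system, all nodes of $J$ are therefore silent with probability at least $e^{-8N/\Gamma}\ge2^{-y}$.

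It remains to serve the nodes $j\notin J$ with $\lambda_j>0$. Call an estimate *useful* if it gives a lone transmission a positive success probability. Let $g_j$ be the probability that $Y_j(n)\ne0$ and the estimate is useful. Let $s_j$ be the probability that $Y_j(n)$ would be decoded alone. Nondegeneracy gives $s_j\ge\beta g_j$.

Both $\Omega^k(n)$ and $\boldsymbol X^k(n)$ are independent of $Y_j(n)$. Hence (i), (3), (8) and (9) give
$$\lambda_j\le\mu_j(R_j^k)+s_j(2^{-K}+\delta/2)\le\mu_j(R_j^k)+s_j\delta.\tag{10}$$

Let node $j$ use $t_jp_j$ on useful estimates and stay silent otherwise, where $t_j=\min\{1,1/(4Ng_j)\}$. All the added nodes are silent with probability at least $3/4$. The nodes of $J$ thus keep three quarters of their throughput, and an added node $j$ obtains at least
$$\tfrac34\,t_j\max\{\mu_j(R_j^k)/4,\ s_j2^{-y}\}.$$

If $t_j<1$, then $t_js_j\ge\beta/(4N)$, and this throughput is at least $\delta>\lambda_j$. If $t_j=1$, then (10) gives either $\mu_j(R_j^k)\ge\lambda_j/2$ or $s_j\ge\lambda_j/(2\delta)$. In both cases the throughput is at least $3\lambda_j/32$. Therefore $\gamma(\boldsymbol\lambda)\le16\Gamma/3=O(N/y)$. ∎

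### D. Tools for the Lower Bounds

Call a policy *blind* if each node uses a constant transmission probability.

**Lemma 3.** *With $\epsilon$-noisy estimators, for every policy $\boldsymbol p$ there is a blind policy $\boldsymbol u$ with $\boldsymbol r(\boldsymbol u)\ge\epsilon\,\boldsymbol r(\boldsymbol p)$.*

*Proof.* Let $a_i(h)=\sum_xW_i(x\mid h)p_i(x)$ and $u_i=\min_ha_i(h)$. Each $a_i(h)$ lies between $\epsilon\max p_i$ and $\max p_i$, so $\epsilon a_i(h)\le u_i\le a_i(h)$. In every state, node $i$ keeps at least a fraction $\epsilon$ of its attempts, while the other nodes transmit no more often. ∎

Consider a queue with i.i.d. Bernoulli arrivals of rate $\lambda$ and independent i.i.d. Bernoulli service of rate $\alpha>\lambda$, and put $\rho=\lambda/\alpha$. Its stationary law has $\Pr[Q>0]=\rho$ and a geometric tail with ratio $\lambda(1-\alpha)/(\alpha(1-\lambda))\le\rho$. Hence
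$$\Pr[Q>d]\le\rho^{d+1},\qquad E[Q]\le\rho/(1-\rho).\tag{11}$$

**Lemma 4.** *Let $(A,S^G,S^B)$ be stationary ergodic binary sequences with $S^B\le S^G$ and $E[A]<E[S^B]$. Let $H$ be an independent $(\eta,\tau)$-chain. Let $Q$, $Q^G$ and $Q^B$ be the stationary queues with arrivals $A$ and services $S^{H(n)}(n)$, $S^G(n)$ and $S^B(n)$. For every integer $T\ge1$,*
$$\Pr[Q(0)\ne Q^G(0)\mid H(0)=G]\le\frac T\tau+\Pr\Big[Q^B(-T)\ge\sum_{t=-T}^{-1}\big(S^G(t)-A(t)\big)\Big].\tag{12}$$
*In particular, the left side tends to zero as $\tau\to\infty$.*

*Proof.* We have $Q^G\le Q\le Q^B$. Given $H(0)=G$, the chain stays in $G$ on $[-T,0]$ with probability at least $1-T/\tau$. In that case $Q$ and $Q^G$ follow the same recursion on this interval. If the last event in (12) also fails, then $Q$ is empty at some time in the interval, and the two queues agree from then on. By the ergodic theorem, the last probability tends to zero as $T\to\infty$. ∎

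### E. Proof of Theorem 3

We construct a chain of levels in which each level interferes with the next. In the backlogged system the interference grows along the chain. In the real system the levels occasionally fall silent one after another.

*Construction.* Let $k\ge1$ be an integer and $f\ge1$ a power of two. Let $m$ be the least positive integer with $2^{m+1}>5k+\ln(kf)$. For $1\le l\le m$, put
$$\eta_l=\min\{1,4^{l-1}/f\},\qquad\alpha_l=16^{1-l},\qquad N_l=kf2^l/\eta_l.$$
Level $l$ has $N_l$ nodes, each with an $(\eta_l,\tau)$-chain and arrival rate $\eta_l\alpha_l/16$. Level $m+1$ is one node with a constant channel and arrival rate $e^{-5k}$.

A level is *blocked* in a slot if some node of the preceding level transmits in state $G$. Level 1 is never blocked. A transmission from level $l\le m$ is decoded:

- surely, if the node is in state $G$ and the level is not blocked;
- with probability $\alpha_l$, if the node is in state $G$ and the level is blocked;
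- with probability $\eta_l\alpha_l$, if the node is in state $B$.

The last two probabilities are realized by nested events in the node's own variable $U$. The node of level $m+1$ is decoded exactly when its level is not blocked. This receiver is monotone.

*Stability.* Use the persistent policy. A queue of level $l\le m$ is dominated by the queue $\bar Q$ that it would have if its level were always blocked. These dominating queues are independent across nodes. They are stable, since their service rates are at least $\eta_l\alpha_l$.

For the last node, work in the stationary regime and fix times with $t_{l+1}=t_l+l$. Call a node of level $l\le m$ *clear* if its fading state is constant on $[t_l,t_{l+2})$ and one of the following holds:

- the state is $B$;
- the state is $G$, $\bar Q(t_l)\le l$, and no packet arrives during $[t_l,t_{l+2})$.

Suppose all these nodes are clear. If level $l$ is unblocked on $[t_l,t_{l+1})$, its nodes in state $G$ are empty by time $t_{l+1}$ and remain empty. Level $l+1$ is then unblocked on $[t_{l+1},t_{l+2})$. By induction, the last node is unblocked at time $t_{m+1}$.

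By Lemma 4 and (11), a node of level $l$ fails to be clear with probability at most
$$\eta_l\big[(\eta_l/16)^{l+1}+(2l+1)\eta_l16^{-l}\big]+\frac{2l+1+T}{\tau}+O\Big(\frac1{\alpha_lT}\Big).\tag{13}$$
For the last term, split the event in (12) at $\alpha_lT/2$. Apply Markov's inequality to $Q^B(-T)$, whose mean is at most $1/15$, and Chebyshev's inequality to the sum.

The first term of (13) is at most $(2l+17/16)\eta_l^2\,16^{-l}$. We can therefore choose $T$, and then $\tau$, polynomially large in $f$ and $2^m$, so that (13) is at most
$$x_l=4l\,\eta_l^2\,16^{-l}\le1/4\quad\text{for all }l\le m.$$
Since $f\eta_l\le4^{l-1}$, we have $N_lx_l\le kl2^{-l}$. By independence, all nodes are clear with probability at least
$$\exp\Big(-2\sum_lN_lx_l\Big)\ge e^{-4k}.$$
The service rate of the last node thus exceeds its arrival rate $e^{-5k}$, and the system is stable.

*The backlogged system.* Put $\gamma=kf/96$, and suppose a blind policy achieves $\boldsymbol\lambda/\gamma$. Let $y_l$ be the probability that level $l$ is unblocked, so that $y_1=1=\alpha_1$.

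A node of level $l\le m$ with attempt probability $u$ has throughput at most $u\eta_l(y_l+2\alpha_l)$. If $y_l\le\alpha_l$, every such node needs $u\ge1/(48\gamma)$. Then
$$y_{l+1}\le\exp\Big(-\frac{N_l\eta_l}{48\gamma}\Big)=\exp(-2^{l+1})\le16^{-l}.$$
By induction, $y_{m+1}\le\exp(-2^{m+1})<e^{-5k}/(kf)$. This is less than the throughput required by the last node, a contradiction.

By Lemma 3, $\gamma(\boldsymbol\lambda)\ge\epsilon kf/96$. If $f=1$, every $H_i$ is constant and every policy is equivalent to a blind one, so $\gamma(\boldsymbol\lambda)\ge k/96$.

*Choice of parameters.* We have $2^m\le5k+\ln(kf)$. The number of nodes is therefore at most
$$1+kf(2^{m+1}+4f)\le13kf(k+f).$$
Every rate is at least $\min\{e^{-5k},16^{-m}/f\}$. Let $\ell=\ln(1/\delta)$, so that $\ell\le L\le3\ell$.

For (b), take $f=1$ and $k=\lfloor\min\{\ell,\sqrt N\}/6\rfloor$.

For (a), take $k=\lfloor\min\{\ell,N^{1/3}\}/6\rfloor$, and let $f$ be the largest power of two not exceeding $\sqrt{N/(26k)}$. Then $k\le f$, and $kf$ has order $\min\{\sqrt{NL},N^{2/3}\}$.

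In both cases there are at most $N$ nodes, and we add nodes of rate zero as needed. Moreover $e^{-5k}\ge\delta$, and for large $N$,
$$16^mf\le(2\ell)^4\delta^{-1/2}\le1/\delta.$$
All nonzero rates are thus at least $\delta$. Finally, $f$ and $2^m$ are polynomially bounded in $N$. So $\tau=N^{O(1)}$, and every lone transmission succeeds with probability $N^{-O(1)}$, which gives nondegeneracy. ∎

### F. Proof of Theorem 4

Put $k=\lceil\log_2f\rceil$, $M=kf^2$, $\eta=1/(2f)$ and $\tau=2f$. The noise power is $1/4$, and a packet is decoded when its SINR is at least $\theta=1/(4M^2)$.

Nodes $1,\dots,M$ have $(\eta,\tau)$-chains and arrival rate $\eta/2$. Their received power is $1$ in state $G$. In state $B$ it is $1/(4M)$ with probability $\eta$ and zero otherwise. Node $0$ has constant received power $\theta$ and arrival rate $2^{-k}$.

A node $j\ge1$ with positive power is always decoded, since its noise and interference total at most $M$. Node $0$ is decoded exactly when no node transmits in state $G$.

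Under the persistent policy, queues $1,\dots,M$ are therefore independent. Each is dominated by a queue with Bernoulli service of rate $\eta$, so it is stable and $E[Q]\le1$ by (11).

For one of these queues in stationarity, let $x=\Pr[H(n)=G,\,Q(n)>0]$ and $V(n)=Q(n)1\{H(n)=G\}$. Conditioning on whether the chain is resampled gives
$$E[V(n+1)]\le E[V(n)]-x+\eta\cdot\frac\eta2+\frac\eta\tau E[Q].$$
Hence $x\le3\eta^2/2=3/(8f^2)$. The service rate of node $0$ is $(1-x)^M\ge(5/8)^k>2^{-k}$, so the system is stable.

Suppose a blind backlogged policy achieves $\boldsymbol\lambda/\gamma$ with $\gamma=f/12$. Node $j\ge1$ has throughput at most $2\eta u_j$, so $u_j\ge1/(4\gamma)$. The throughput of node $0$ is then at most
$$\exp\Big(-\frac{M\eta}{4\gamma}\Big)=e^{-3k/2}<4^{-k}\le\frac{2^{-k}}f<\frac{2^{-k}}\gamma.$$
This is a contradiction, and Lemma 3 completes the proof. ∎

## V. Comparisons with Centralized Schedulers

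In [1], CARA is compared with the longest-connected-queue policy of [17]. That policy serves one node per slot, so CARA can outperform it simply by using MPR. We consider a benchmark that can use MPR as well.

An *estimate-based scheduler* sees the current estimates of all nodes and activates any subset of them, possibly at random. Let $\mathfrak C$ be the set of nonnegative vectors dominated by the throughput of such a scheduler with backlogged nodes. This set is compact and convex, and it contains $\mathfrak B$.

**Theorem 5.**

*(a) If the fading is memoryless, or if all estimates are exact, then $\mathfrak S\subseteq\mathfrak C$.*

*(b) For every $N\ge2$ there is a system with two-state Markov fading in which the persistent policy is stable with equal rates of sum $\sqrt N/4$. For all $\epsilon$-noisy estimators, every vector in $\mathfrak C$ has sum at most $1+1/\epsilon$.*

*Proof.* (a) Under either assumption, the set of transmitters in slot $n$ is conditionally independent of the current channel states, given the current estimates. Thus $E[\boldsymbol D(n)]\in\mathfrak C$ for every $n$, and (3) gives the inclusion.

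(b) Let $\eta=1/\sqrt N$. Node $i$ has an $(\eta,\tau_i)$-chain and arrival rate $\eta/4$. It is *blocked* if some node $j<i$ transmits in state $G$. A blocked transmission fails. An unblocked transmission succeeds surely in state $G$, and with probability $\eta$ in state $B$.

Let $x_i$ be the stationary probability that some node $j\le i$ transmits in state $G$, with $x_0=0$. We choose $\tau_1,\tau_2,\dots$ in turn so that the first $i$ queues are stable and $x_i\le i/(2N)$.

Suppose this holds for $i-1$. The earlier nodes are unaffected by node $i$. Even in state $B$, node $i$ has service rate $\eta(1-x_{i-1})\ge\eta/2$, so it is stable for every $\tau_i$.

The difference $x_i-x_{i-1}$ is the probability that node $i$ transmits in state $G$ while unblocked. This equals the probability that it is decoded in state $G$. The queue $Q^G$ of Lemma 4 is independent of $H_i$ and has departure rate $\eta/4$. Therefore
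$$x_i-x_{i-1}\to\eta^2/4=1/(4N)\quad\text{as }\tau_i\to\infty.$$
A sufficiently large $\tau_i$ completes the induction.

Now condition on all current estimates. The fading states remain independent, and node $i$ is in state $G$ with a posterior probability $\eta_i\ge\epsilon\eta$. If a set $S$ is activated, the expected number of decoded packets is at most
$$\sum_{i\in S}(\eta_i+\eta)\prod_{j\in S,\,j<i}(1-\eta_j)\le\Big(1+\frac1\epsilon\Big)\Big(1-\prod_{j\in S}(1-\eta_j)\Big)\le1+\frac1\epsilon.$$
This proves (b). ∎

Since $\mathfrak B\subseteq\mathfrak C$, Theorem 1(a) limits this advantage to $O(\sqrt{N\log N})$ for inverse polynomial rates. A scheduler that also observes the queues can reproduce CARA. Theorem 5(b) shows that the region computed from single-slot statistics, which is an outer bound when either errors or memory are absent, can be too small by a polynomial factor when both are present.

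## VI. Concluding Remarks

We have bounded the stability region of CARA for any number of nodes in terms of the backlogged region, with matching worst-case orders. For inverse polynomial rates and Markov fading with polynomial coherence time, the backlogged analysis is accurate within a logarithmic factor if the fading is memoryless, the CSI is exact, or the channels are on-off. Otherwise it can be off by a factor of order $\sqrt{N\log N}$, because the queues carry channel information that the current estimates lack.

Several questions remain open. We have not determined the gap for exact CSI with unrestricted rates or unrestricted coherence time. The dependence on $\tau$ under estimation errors is settled only up to a logarithmic factor, and we do not know whether Theorem 2 needs nondegeneracy. Our examples rely on strong MPR and do not decide whether the two regions coincide on the collision channel.
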